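# Exact Multisource Wiresizing in Smoothed Time Polylogarithmic in the Wire Length

Claude

*Autonomous unpublished manuscript*

We study discrete wiresizing of a multisource routing tree for minimum weighted Elmore delay under a variable segment-division. Let the tree have $m$ segments and $r$ width choices, and let its total length be $n$ in units of the shortest wire of uniform width. Cong and He compute lower and upper bounds on the optimal widths in $O(n^3r)$ time and close any remaining gap by a search that includes enumeration. We give an algorithm that always returns an exact optimum. On $L$-bit data it uses $O((mr)^4nL)$ arithmetic operations in the worst case. If the driver resistances receive one common random offset from a range $\Delta$, the expected count is $O((mr)^4(1+\sqrt{\omega\phi})L\log n)$ for every net. Here $\phi$ compares the total wire resistance with $\Delta$, and $\omega$ depends only on the technology. Neither grows when the segment-division is refined. We also prove that the problem is NP-hard when lengths are given in binary, even with two sources and two widths. Under the randomized Strong Exponential Time Hypothesis, the exponents of $n$ and $\phi$ are optimal among algorithms polynomial in $m$ and $L$.

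**Additional Key Words and Phrases:** Elmore delay, Monge array, multisource net, optimal wiresizing, smoothed analysis, variable segment-division

## 1. INTRODUCTION

The delay of a long on-chip net depends strongly on the widths of its wires. Methods for choosing these widths under the Elmore model are of two kinds. When widths are continuous, the problem is convex after a change of variables, and it is solved by greedy resizing [Chu and Wong 1999a] or Lagrangian relaxation [Chen et al. 1999]. When widths come from a finite library, the problem is combinatorial. Cong and Leung [1995] solved it for single-source trees with a fixed segment-division. Chu and Wong [1999b] treated a single wire whose width may change at arbitrary real positions, and obtained a convex quadratic program.

Cong and He [1996] introduced the discrete problem for multisource interconnect trees (MSITs). In their MSWS/E problem, the width may change after every *minLength* of wire, and the algorithm chooses its own segment-division. Their bundled wiresizing algorithm (BWSA) refines a coarse division gradually and is very fast on practical nets. Its guarantee, given by their Theorems 5–7, has two limitations. First, BWSA returns bounds that need not meet, and no polynomial bound is given for the enumeration that follows. Second, its worst-case cost is $O(n^3r)$, the same as that of greedy sizing on the finest division.

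Two general tools also apply. The objective is a sum of pairwise submodular terms, so the constructions of Ishikawa [2003] and Schlesinger and Flach [2006] reduce it to a minimum cut with $O(nr)$ nodes. With the flow algorithm of Chen et al. [2022], this takes $(nr)^{2+o(1)}$ time on polynomially bounded data. However, any method that builds the finest division needs at least $n$ steps. Alternatively, the integer quadratic programming algorithm of Lokshtanov [2015] applies to the formulation in Section 2.2. It is polynomial in $\log n$, at the price of a factor superpolynomial in $mr$.

In this paper, we determine the best exponent of $n$ for exact algorithms polynomial in $m$ and $r$, and show that a small perturbation removes the power of $n$ altogether.

1. We give a coarse-to-fine algorithm that returns an exact optimum for every MSIT. Its worst-case cost is linear in $n$, up to a polynomial in $m$, $r$ and $L$ (Theorems 3 and 4).
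2. When one number, the weighted driver resistance, is perturbed at random, its expected cost is $O((mr)^4(1+\sqrt{\omega\phi})L\log n)$ (Theorem 4). The tree, lengths, loads and weights remain arbitrary. This is a smoothed bound in the sense of Spielman and Teng [2004].
3. Without perturbation the problem is NP-hard for lengths in binary. Under the Strong Exponential Time Hypothesis (SETH), $n$ cannot be replaced by $n^{1-\varepsilon}$. Under its randomized form, $\sqrt\phi$ cannot be replaced by $\phi^{1/2-\varepsilon}$ (Theorem 5).

The main tool is a *driver bracketing property*. Coarse solutions for slightly weaker and slightly stronger drivers enclose the fine optimum, up to a controlled margin. The scheme resembles the proximity scaling of Hochbaum and Shanthikumar [1990], but our objective is neither separable nor convex.

Section 2 formulates the problem, and Section 3 gives properties of optimal solutions. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

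## 2. PROBLEM FORMULATION

### 2.1 The MSWS/E Problem

We take *minLength* as the unit of length. An MSIT has $m$ segments. Segment $S$ consists of $\ell_S\ge1$ unit-length *unisegments*, and $n=\sum_S\ell_S\ge2$. Each unisegment receives one of $r\ge2$ widths. With the $k$th width, a unisegment of $S$ has resistance $R_{S,k}$ and capacitance $C_{S,k}$, where
$$R_{S,1}>\dots>R_{S,r}>0,\qquad 0<C_{S,1}<\dots<C_{S,r}.$$
This covers $R=r_0/W_k$ and $C=c_0W_k+c_1$, and it lets different segments lie on different layers. Put
$$\rho_{S,k}=R_{S,k}-R_{S,k+1},\qquad \sigma_{S,k}=C_{S,k+1}-C_{S,k}.$$
Let $\hat R$ and $\hat C$ be the largest of the $R_{S,k}$ and of the $C_{S,k}$. Let $\check\sigma$ be the smallest $\sigma_{S,k}$, and let $\omega=\hat C/\check\sigma$. For widths $W,\dots,5W$ on one layer, $\omega=5+c_1/(c_0W)$.

The objective is $t=\sum\lambda^{ij}t^{ij}$, where $t^{ij}$ is the Elmore delay from source $i$ to sink $j$. The weights $\lambda^{ij}$ are nonnegative and sum to one. Let $a_S$ and $b_S$ be the total weights of the pairs whose paths cross $S$ forward and backward. We orient each segment so that $a_S\ge b_S$. With $R_d^i$ the driver resistance at source $i$, let
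$$K=\sum_{i,j}\lambda^{ij}R_d^i .$$
Collecting the delay terms by resistor gives
$$t=\text{const}+K\sum_EC_E+\sum_S\sum_{E\in S}R_E\Big[g_S+a_S\big(\tfrac12C_E+C_E^{\rightarrow}\big)+b_S\big(\tfrac12C_E+C_E^{\leftarrow}\big)\Big].\tag{1}$$
Here $C_E^{\rightarrow}$ and $C_E^{\leftarrow}$ are the wire capacitances of the parts of the tree ahead of and behind unisegment $E$. The constant $g_S$ is the weighted sink load driven through $S$.

*Formulation 1.* The MSWS/E problem is to choose widths minimizing (1). Lengths are given in binary, and a solution is reported as runs of equal width.

All data are rational. We choose $L$ so that $2^L$ bounds $n$, $r$, a common denominator of the data, and the corresponding numerators. Costs count arithmetic operations on $O(L)$-bit numbers.

### 2.2 Weighted Delay in Terms of Breakpoints

Suppose that widths do not increase in the forward direction of any segment. Let $x_{S,k}$ be the number of unisegments of $S$ that are wider than the $k$th width. The solution is then described by $d=m(r-1)$ integer *breakpoints* with
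$$\ell_S\ge x_{S,1}\ge\dots\ge x_{S,r-1}\ge0.\tag{2}$$
We write $i$ for an index $(S,k)$ and put $c(x)=\sum_i\sigma_ix_i$.

**LEMMA 1.** *Some optimal solution has the form (2). On such solutions $t=\mathrm{const}+f_K(x)$, where*
$$f_\kappa(x)=f_0(x)+\kappa\,c(x)$$
*and $f_0$ is a quadratic polynomial independent of the driver resistances. In $f_0$, every coefficient of $x_ix_j$ with $i\ne j$ is nonpositive, and the positive coefficients of the squares $x_i^2$ sum to at most $m\hat R\hat C$.*

The first assertion follows the local monotone property of Cong and He [1996]. The quadratic form extends that of Chu and Wong [1999b], but it need not be convex. We use $f_\kappa$ for all real $\kappa$, including negative values.

### 2.3 Perturbed Drivers

*Definition 1.* A random value of $K$ is **$\Delta$-spread** if $\Pr[K\in I]\le |I|/\Delta+1/n$ for every interval $I$. We then put $\phi=n\hat R/\Delta$.

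For example, add to all driver resistances one offset drawn uniformly from $\{0,\Delta/n,\dots,(n-1)\Delta/n\}$. All other data stay fixed, and $L$ covers every possible outcome. On one layer, $n\hat R$ is the total wire resistance at minimum width. Hence $\phi$, like $\omega$, is independent of *minLength*.

## 3. PROPERTIES OF COARSE AND FINE SOLUTIONS

### 3.1 Coarse Segment-Divisions

Let $h$ be a power of two. The *$h$-grid* of $S$ consists of $\ell_S$ and the multiples of $h$ in $[0,\ell_S]$. Let $X_h$ be the set of vectors satisfying (2) whose entries lie on these grids. Then $X_{2h}\subseteq X_h$, and our task is to minimize $f_K$ over $X_1$. An *$h$-box* is a product of $d$ intervals with endpoints on the $h$-grids.

Write $y\wedge z$ and $y\vee z$ for the coordinatewise minimum and maximum. Each $X_h$ and each box is closed under both operations. By the signs in Lemma 1, $f_\kappa$ is submodular:
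$$f_\kappa(y\wedge z)+f_\kappa(y\vee z)\le f_\kappa(y)+f_\kappa(z).\tag{3}$$

Moving to a coarse division costs only a second-order amount of delay.

**LEMMA 2.** *Let $B$ be an $h$-box and $x\in X_1\cap B$. There is $y\in X_h\cap B$ with $|y_i-x_i|\le h$ for all $i$ and*
$$f_K(y)\le f_K(x)+\delta_h,\qquad \delta_h=m\hat R\hat Ch^2/4 .$$

### 3.2 Driver Bracketing Property

Weaker drivers favor narrower wires. The next lemma is a quantitative version of the comparison argument of Topkis [1978]. The subscript $+$ denotes the coordinatewise positive part.

**LEMMA 3.** *Let $\kappa>\kappa'$. If $f_\kappa(y)\le f_\kappa(y\wedge z)+\delta$ and $f_{\kappa'}(z)\le f_{\kappa'}(y\vee z)+\delta'$, then*
$$(\kappa-\kappa')\,c\big((y-z)_+\big)\le\delta+\delta'.$$
*In particular, $y\le z$ when $\delta=\delta'=0$.*

Fix an integer $\theta$ with $1\le\theta\le n$, and set
$$\tau_h=\frac{\delta_h}{\check\sigma\theta h}=\frac{m\omega\hat Rh}{4\theta}.$$

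**THEOREM 1.** *Let $B$ be an $h$-box. Let $y^-$ minimize $f_{K+\tau_h}$ and let $y^+$ minimize $f_{K-\tau_h}$, both over $X_h\cap B$. If $x\in B$ minimizes $f_K$ over $X_{h'}$ for some power of two $h'\le h$, then*
$$y_i^--(\theta+1)h\le x_i\le y_i^++(\theta+1)h\quad\text{for all }i.$$

A bundled refinement changes one unisegment at a time and can stall with a gap between its bounds. Theorem 1 instead optimizes all coarse breakpoints together. Both the change of driver and the margin shrink in proportion to $h$.

## 4. OPTIMAL MSWS/E ALGORITHM

### 4.1 Optimization under One Segment-Division

To apply Theorem 1 we must minimize $f_\kappa$ over $X_h\cap B$. We shall control only the *mean* number of grid values in $B$, so we need a method whose cost is linear in that number.

A function $\psi$ of two ordered variables is *Monge* if
$$\psi(a,b)+\psi(a',b')\le\psi(a,b')+\psi(a',b)\quad\text{whenever }a\le a',\ b\le b'.$$

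**THEOREM 2.** *Let $D_1,\dots,D_d$ be finite ordered sets of total size $Z$, and let*
$$F(x)=\sum_i\psi_i(x_i)+\sum_{i<j}\psi_{ij}(x_i,x_j),\qquad x_i\in D_i.$$
*Suppose that each $\psi_{ij}$ is Monge, and that every term takes integer values in $[-U,U]$, $U\ge1$, and is evaluated in $O(1)$ operations. Then $F$ can be minimized in $O(d^3Z\log(2dU))$ operations on $O(\log(2ZU))$-bit numbers.*

The method raises a lower bound by moving cost between terms, as in virtual arc consistency [Cooper et al. 2010]. Like Ajanthan et al. [2016], it stores only one-variable corrections to the pair terms. The additional ingredient is a rule with two thresholds, which lets one augmentation use the same pair term many times without reducing its gain.

For wiresizing, $D_i$ is the set of $h$-grid values in the $i$th interval of $B$. The pair terms of $f_\kappa$ are Monge by Lemma 1. We enforce (2) by Monge penalties $P\cdot(x_{S,k+1}-x_{S,k})_+$, with $P$ larger than the variation of $f_\kappa$ on $B$. For $\kappa=K$ or $K\pm\tau_h$, clearing denominators gives $\log U=O(L)$. One call therefore costs $O(d^3ZL)$.

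### 4.2 Driver Bracketing Algorithm

**Overview.** The driver bracketing wiresizing algorithm (DBWA) works as follows.

1. Let $h$ be the least power of two with $h\ge n$. Let $B$ give each $x_{S,k}$ the interval $[0,\ell_S]$.
2. While $h>1$:
   - Compute $y^-$ and $y^+$ as in Theorem 1, using Theorem 2.
   - Replace the $i$th interval of $B$ by $[\,y_i^--(\theta+1)h,\ y_i^++(\theta+1)h\,]\cap[0,\ell_S]$, with its endpoints rounded outward to the $h$-grid.
   - Halve $h$.
3. Return a minimizer of $f_K$ over $X_1\cap B$, using Theorem 2.

**Optimality.** DBWA is deterministic, and its correctness needs no perturbation.

**THEOREM 3.** *For every MSIT and every choice of $\theta$, DBWA returns an optimal solution of the MSWS/E problem.*

**Complexity.** The next theorem is our main result. The idea is that, as $K$ increases, an optimal breakpoint passes each position at most once. Thus $y^-$ and $y^+$ can be far apart for only a small set of values of $K$.

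**THEOREM 4.** *Let $d=m(r-1)$.*

*(a) On every input, DBWA uses $O\big(d^3(rn+d\log n)L\big)$ operations, which is $O(d^4nL)$.*

*(b) If $K$ is $\Delta$-spread, the expected number of operations is $O\big(d^4(\theta+\omega\phi/\theta)L\log n\big)$. For $\theta=\min\{n,\lceil\sqrt{\omega\phi}\,\rceil\}$, it is*
$$O\big(d^4(1+\sqrt{\omega\phi}\,)\,L\log n\big).$$

The algorithm can also draw the offset of Section 2.3 itself. This gives a statement with no assumption on the distribution of inputs.

**COROLLARY 1.** *Given any MSIT and a rational tolerance $\Delta>0$, one can find an offset $\xi\in[0,\Delta)$ and a solution that is exactly optimal when every driver resistance is increased by $\xi$. The expected cost is that of Theorem 4(b).*

These bounds are intended for $n$ much larger than $m$, which is when a variable segment-division matters. When $m$ is close to $n$, the minimum cut described in Section 1 is faster.

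## 5. LOWER BOUNDS

SETH [Impagliazzo and Paturi 2001] asserts that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. Randomized SETH asserts the same for bounded-error algorithms.

**THEOREM 5.** *The following hold even for single-layer MSITs with two sources, maximum degree three, and width choices $\{W,2W\}$ without fringing capacitance. Let $0<\varepsilon<1/2$.*

*(a) The MSWS/E problem with lengths in binary is NP-hard.*

*(b) Under SETH, it cannot be solved in time $(mL)^{O(1)}n^{1-\varepsilon}$.*

*(c) Under randomized SETH, no exact algorithm has expected time $(mL)^{O(1)}(1+\phi)^{1/2-\varepsilon}$ for all such nets, all $\Delta$ and all $\Delta$-spread $K$.*

We build a net whose delay is constant along a line of real breakpoint vectors. On that line, only rounding errors distinguish one solution from another. They are periodic and can encode clauses. Hardness through simultaneous rounding errors goes back to Lagarias [1985], and the encoding of assignments by residues to Stockmeyer and Meyer [1973].

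## 6. CONCLUSIONS AND FUTURE WORK

We have shown that gradual refinement of the segment-division can be made exact. With randomly perturbed drivers, it is polynomial in $m$, $r$, $L$, $\sqrt{\omega\phi}$ and $\log n$ in expectation. Under the hypotheses of Section 5, its worst-case exponent of $n$ and its smoothed exponent of $\phi$ cannot be improved while keeping polynomial dependence on $m$ and $L$.

The factor $d^4$ is not claimed to be optimal, and we have not implemented DBWA. A comparison with BWSA on industrial nets would be useful. Our arguments use the weighted sum of delays and do not cover the maximum delay or coupling capacitance.

## APPENDIX

### Proof of Lemma 1

Let $E$ immediately precede $E'$ in $S$. Exchanging their widths changes (1) by $(a_S-b_S)(R_{E'}C_E-R_EC_{E'})$. This is nonpositive when $E$ is the narrower one. Sorting every segment therefore does not increase $t$.

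Fix a sorted segment and omit its subscript from $R_k,C_k,\rho_k,\sigma_k,x_k$ and $\ell$. At position $u\in[0,\ell]$, the resistance and capacitance per unit length are
$$R(u)=R_1-\sum_k\rho_k\mathbf 1[u<x_k],\qquad C(u)=C_1+\sum_k\sigma_k\mathbf 1[u<x_k].$$
Their totals are $\mathcal R_S=R_1\ell-\sum\rho_kx_k$ and $\mathcal C_S=C_1\ell+\sum\sigma_kx_k$. Let $I_S=\iint_{u<v}R(u)C(v)\,du\,dv$.

The region $\{0\le u<v,\ u<x_k,\ v<x_l\}$ has area $x_l^2/2$ if $k\le l$, and $x_kx_l-x_k^2/2$ if $k>l$. Expanding gives
$$I_S=\tfrac12R_1C_1\ell^2-C_1\ell\sum_k\rho_kx_k+\tfrac12\sum_k(\sigma_kR_{k+1}+\rho_kC_k)x_k^2-\sum_{k>l}\rho_k\sigma_lx_kx_l.\tag{4}$$
By (1) we may take
$$f_0=\sum_S\big[g_S\mathcal R_S+b_S\mathcal R_S\mathcal C_S+(a_S-b_S)I_S\big]+\sum_{S\ne S'}F_{SS'}\mathcal R_S\mathcal C_{S'},\tag{5}$$
where $F_{SS'}=a_S$ if $S'$ lies ahead of $S$, and $F_{SS'}=b_S$ otherwise.

Every quadratic coefficient of a product $\mathcal R_S\mathcal C_{S'}$ is nonpositive, including when $S=S'$. Positive quadratic coefficients therefore come only from the squares in (4). Since $0\le a_S-b_S\le1$, $\sum_k\sigma_k\le\hat C$ and $\sum_k\rho_k\le\hat R$, they total at most $\hat R\hat C$ per segment. ∎

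### Proof of Lemma 2

Draw an independent uniform $U_S\in[0,1)$ for each segment. Keep every $x_i$ that lies on the grid. If a breakpoint $x_i$ of $S$ lies strictly between consecutive grid values $p<p'$, round it up when $U_S<(x_i-p)/(p'-p)$, and down otherwise.

For fixed $U_S$ this rule is monotone in $x_i$, so the result $y$ lies in $X_h\cap B$. We have $\mathbb E y=x$ and $\operatorname{Var}y_i\le h^2/4$. Covariances vanish between segments. They are nonnegative within a segment, because the events of rounding up are nested.

The difference $\mathbb Ef_K(y)-f_K(x)$ is the sum of the quadratic coefficients times the corresponding variances and covariances. By Lemma 1 it is at most $\delta_h$, so some outcome satisfies the claim. ∎

### Proof of Lemma 3

We have $y-y\wedge z=(y-z)_+$. Using (3),
$$\begin{aligned}\delta&\ge f_{\kappa'}(y)-f_{\kappa'}(y\wedge z)+(\kappa-\kappa')c((y-z)_+)\\&\ge f_{\kappa'}(y\vee z)-f_{\kappa'}(z)+(\kappa-\kappa')c((y-z)_+)\\&\ge-\delta'+(\kappa-\kappa')c((y-z)_+).\end{aligned}$$
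The last assertion follows because every $\sigma_i$ is positive. ∎

### Proof of Theorem 1

Round $x$ to $y\in X_h\cap B$ by Lemma 2. Since $X_h\subseteq X_{h'}$,
$$f_K(y)\le f_K(z)+\delta_h\quad\text{for all }z\in X_h.$$
Apply Lemma 3 to $(y,y^+)$ with $(\kappa,\kappa')=(K,K-\tau_h)$ and errors $(\delta_h,0)$. This gives $y_i-y_i^+\le\delta_h/(\tau_h\check\sigma)=\theta h$.

Apply it also to $(y^-,y)$ with $(\kappa,\kappa')=(K+\tau_h,K)$ and errors $(0,\delta_h)$. This gives $y_i^--y_i\le\theta h$. Finally, $|x_i-y_i|\le h$. ∎

### Proof of Theorem 2

We maintain an identity
$$F(x)=\beta+\sum_iu_i(x_i)+\sum_{i<j}p_{ij}(x_i,x_j),\qquad u_i\ge0,\quad p_{ij}\ge0.\tag{6}$$
Thus $\beta\le\min F$. Each $p_{ij}$ equals $\psi_{ij}$ plus two stored one-variable functions, so it is Monge and is evaluated in $O(1)$ operations. Write $p_{ji}(b,a)=p_{ij}(a,b)$.

Initially, add $U$ to every term and compensate in $\beta$. Then $F-\beta\le2d^2U$ everywhere. Let the threshold $\gamma$ be the least power of two with $\gamma\ge U$. We proceed in rounds.

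*Normalization.* For each pair, subtract from $p_{ij}$ its row minima and then its column minima, adding them to $u_i$ and $u_j$. Every row and column now contains a zero. For both orders of the pair, record a position $z_{ij}(a)$ with $p_{ij}(a,z_{ij}(a))=0$. The row minima of an $s\times s'$ Monge array can be found in $O(s+s')$ operations [Aggarwal et al. 1987], so this step costs $O(dZ)$.

We use two facts about $p=p_{ij}$.

**(A)** *If $p(a,b)>0$, then $b<z_{ij}(a)$ or $a<z_{ji}(b)$.*

Otherwise there are zeros $(a,b_0)$ and $(a_0,b)$ with $a_0\le a$ and $b_0\le b$. The Monge inequality gives $p(a_0,b_0)+p(a,b)\le0$, a contradiction.

**(B)** *If $p(a,b)>0$ and $b<z_{ij}(a)$, then $p(a',b')\ge p(a,b)$ whenever $a'\ge a$ and $b'\le b$.*

Put $b_0=z_{ij}(a)$ and $a_0=z_{ji}(b)$. If $a_0\ge a$, the Monge inequality would give $p(a,b)+p(a_0,b_0)\le0$. Hence $a_0<a$. Two more applications give
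$$p(a,b)+p(a',b_0)\le p(a',b),\qquad p(a_0,b')+p(a',b)\le p(a',b'),$$
and (B) follows from $p\ge0$.

*Search.* Start each $x_i$ at the least element of $D_i$. Apply the following moves while possible.

- If $u_i(x_i)\ge\gamma$, advance $x_i$ to the next element of $D_i$. If there is none, stop with an *overflow*.
- If $p_{ij}(x_i,x_j)\ge2\gamma$ and $x_j<z_{ij}(x_i)$, advance $x_j$ to the first larger value $b$ with $p_{ij}(x_i,b)<\gamma$. Such a value exists and satisfies $b\le z_{ij}(x_i)$.

The variables advance at most $Z$ positions in total. After each move, only the $d$ terms containing the moved variable need to be rechecked. The search therefore costs $O(dZ)$.

*Case 1: no overflow.* By (A), every pair term at the final $x$ is below $2\gamma$, and every one-variable term is below $\gamma$. Thus $F(x)-\beta<d^2\gamma$. If $d^2\gamma\le1$, then $x$ is optimal by integrality and we return it. Otherwise we halve $\gamma$.

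*Case 2: overflow.* Give each move a premise and a conclusion, both statements about a variable point $v\in\prod D_i$.

- A pair move made at $x_i=a$ that sends $x_j$ to $b$ has premise $v_i\ge a$ and conclusion $v_j\ge b$.
- A one-variable move made at $x_i=a$ has premise $v_i\ge a$ and conclusion $v_i>a$.

Every premise is either identically true or equivalent to the conclusion of an earlier move. The conclusion of the overflow is identically false. Tracing back from the overflow gives a chain of moves with
$$\sum_{\text{chain}}\big(\mathbf 1[\text{premise}]-\mathbf 1[\text{conclusion}]\big)\equiv1.$$
For each move of the chain, subtract $\gamma$ times its summand from the term that caused it. Add $\gamma$ to $\beta$. The identity in (6) is preserved, and the pair terms change only by one-variable functions. With prefix sums, the update costs $O(dZ)$.

We must check nonnegativity. A one-variable move subtracts $\gamma$ only from $u_i(a)$, which was at least $\gamma$. Each $(i,a)$ occurs at most once.

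For a pair term, let $p$ be its value before the update, and fix $(v_i,v_j)$. Call a chain move of this pair *violated* if its premise is true and its conclusion false. If $k\ge1$ moves are violated, it suffices to show that $p(v_i,v_j)\ge k\gamma$.

By symmetry, suppose that the first violated move advances $x_j$, to the value $b_1$. Then $v_j<b_1$, so every later move of this pair that advances $x_i$ has a false premise. All violated moves therefore advance $x_j$. In time order, let the $s$th be made at $x_i=a_s$ and take $x_j$ from $e_s$ to $b_s$. Then
$$a_1\le\dots\le a_k\le v_i,\qquad v_j<b_1,\qquad e_s<b_s\le e_{s+1}.$$

In row $a_1$, the value of $p$ at the predecessor of $b_1$ is at least $\gamma$. By (B), $p(a_1,v_j)\ge\gamma$. For $s<k$, (B) also gives $p(a_{s+1},b_s)\ge p(a_{s+1},e_{s+1})\ge2\gamma$, whereas $p(a_s,b_s)<\gamma$. By the Monge inequality,
$$p(a_{s+1},v_j)-p(a_s,v_j)\ge p(a_{s+1},b_s)-p(a_s,b_s)>\gamma.$$
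Summing gives $p(a_k,v_j)\ge k\gamma$. Since $v_j<b_k\le z_{ij}(a_k)$, (B) yields $p(v_i,v_j)\ge k\gamma$.

*Cost.* Whenever a value of $\gamma$ is first used, $\min F-\beta\le2d^2\gamma$. Each overflow raises $\beta$ by $\gamma$, so each value is used in at most $2d^2+1$ rounds. There are $O(\log(2dU))$ values, and a round costs $O(dZ)$.

By (6), all terms remain in $[0,2d^2U]$. A stored correction thus changes by $O((d^2+Z)U)$ per round. All denominators are powers of two that are at most $2d^2$. This proves the bound on bit lengths. ∎

### Proof of Theorem 3

We claim that, when the pass for $h$ begins, $B$ is an $h$-box containing every minimizer of $f_K$ over $X_{h'}$, for every power of two $h'\le h$.

This holds initially. Theorem 1 shows that the new box contains all these minimizers. It is an $h$-box and hence an $(h/2)$-box, so the claim persists. At $h=1$, Step 3 therefore minimizes $f_K$ over all of $X_1$. Lemma 1 completes the proof. ∎

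### Proof of Theorem 4

The coefficients of (5) can be computed in $O(d^3)$ operations. Let $Z_h$ be the total number of $h$-grid values in the intervals of $B$ during the pass for $h$. The total cost is $O(d^3L\sum_hZ_h)$.

(a) We have $Z_h\le(r-1)(n/h+2m)$. Summing over the $O(\log n)$ passes gives $\sum_hZ_h=O(rn+d\log n)$.

(b) The first pass has $Z_h=2d$. Fix a pass with $h>1$ and write $\tau=\tau_h$. For every real $\kappa$, fix a minimizer $Y(\kappa)$ of $f_\kappa$ over the whole of $X_h$. The map $Y$ does not depend on the random value $K$. By Lemma 3 it is coordinatewise nonincreasing.

The box $B$ does depend on $K$, but it contains $Y(K)$ by the proof of Theorem 3. Since $Y(K-2\tau)\ge Y(K)$, the point $y^+\wedge Y(K-2\tau)$ lies in $B$. Lemma 3, with parameters $K-\tau>K-2\tau$ and zero errors, then gives $y^+\le Y(K-2\tau)$. In the same way $Y(K+2\tau)\vee y^-$ lies in $B$, and $Y(K+2\tau)\le y^-$.

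For $i=(S,k)$ it follows that
$$(y_i^+-y_i^-)_+\le\sum_{v=1}^{\ell_S}\mathbf 1\big[Y_i(K+2\tau)<v\le Y_i(K-2\tau)\big].$$
Because $Y_i$ is monotone, each event on the right confines $K$ to a fixed interval of length $4\tau$. There are $(r-1)n$ pairs $(i,v)$, so
$$\frac1h\,\mathbb E\sum_i(y_i^+-y_i^-)_+\le\frac{(r-1)n}{h}\Big(\frac{4\tau}{\Delta}+\frac1n\Big)\le\frac{d\omega\phi}{\theta}+d.$$
The $i$th new interval has length at most $(y_i^+-y_i^-)_++(2\theta+4)h$. Hence
$$\mathbb EZ_{h/2}=O\big(d(\theta+\omega\phi/\theta)\big).$$
Summing over the passes proves the first bound. The second follows by substitution if $\sqrt{\omega\phi}\le n$, and from (a) otherwise. ∎

### Proof of Theorem 5

*Encoding a formula.* Fix $k\ge3$. Take a $k$-CNF formula with $\nu$ variables, $\nu$ sufficiently large, and $\mu\ge1$ distinct nonempty clauses. Split the variables into $\lceil\nu/\alpha\rceil$ groups of at most $\alpha=2\lceil\log_2\nu\rceil$ variables. Give each group its own prime between $2^\alpha$ and $2^{\alpha+1}$. There are enough such primes by the prime number theorem. Their product $X$ is at most $2^{\nu+o(\nu)}$.

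An integer $y$ assigns to each group the low-order bits of $y$ modulo that group's prime. By the Chinese remainder theorem, every assignment arises from some $y\in[0,X)$. Whether a given clause is satisfied depends only on $y\bmod q$, where $q=\nu^{O(k)}$ is the product of the primes of its groups. Call a residue *good* for the clause if it satisfies it, and *bad* otherwise.

*Periodic terms.* For an even integer $Q$ and an integer $p$, let
$$e_{Q,p}(x)=\operatorname{dist}(x-p-Q/2,\ Q\mathbb Z)^2/Q.$$
This function is continuous and $Q$-periodic. Its second derivative is $2/Q$, except at $x\equiv p\pmod Q$, where its slope drops by 2.

Put $M=8\mu$. For a clause with modulus $q$, create two terms of period $Q=qM$ for each residue $u\in\{0,\dots,q-1\}$.

- If $u$ is good, use $p=uM$ and $p=(u+1)M$.
- If $u$ is bad, use $p=(u+\frac12)M$ twice.

On the *cell* $[yM,(y+1)M]$, put $\zeta=|x-(y+\frac12)M|$ and define
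$$V(x)=\begin{cases}2\zeta^2/M&\text{if }y\bmod q\text{ is good},\\ 2\zeta^2/M+M-2\zeta&\text{if }y\bmod q\text{ is bad}.\end{cases}$$
The function $V$ is continuous and has second derivative $4/M$ away from its corners. Its slope drops by 4 at the midpoint of a bad cell. At a cell boundary it drops by 2 for each adjacent good cell.

The sum of the clause's $2q$ terms has the same second derivative and the same drops. Its difference from $V$ is thus affine and periodic, and so is constant. Moreover, $V\ge0$ everywhere, $V=0$ at the midpoints of good cells, and $V\ge M/2\ge4$ throughout bad cells.

Number the terms of all clauses $j=1,\dots,J$. Write the $j$th as $\operatorname{dist}(x+s_j,Q_j\mathbb Z)^2/Q_j$ with $0\le s_j<Q_j$. Then
$$\sum_j1/Q_j=2\mu/M=1/4.\tag{7}$$

*The net.* A narrow unisegment has $(R,C)=(2,1)$, and a wide one has $(R,C)=(1,2)$. We use unnormalized weights of total $\Lambda=23/8+\sum_jQ_j$; normalization does not change the optima. Put $\ell=MXJ\lceil\Lambda\rceil$. This is a multiple of every $Q_j$ and is at least $\Lambda J$. The tree is a comb of maximum degree three.

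- A *stem* of length $\ell$ joins two pins $A$ and $A'$. Each is both a source and a sink.
- A *spine* of $J-2$ unit segments starts at $A$.
- One *branch* leaves each of the $J-1$ spine nodes, and a second leaves the last node. Branch $j$ has length $\ell_j=\ell/Q_j+1$ and ends at a sink with load $c_j$.

The pair $A'\to A$ has weight 2, and $A\to A'$ has weight $7/8$. The pair from $A$ to sink $j$ has weight $Q_j$. All other weights are zero. Both drivers have resistance $20\ell/\Lambda$, so the unnormalized value of $K$ is $20\ell$.

For a spine segment $e$, let $a_e$ be the sum of $Q_j$ over the branches beyond it. Let $\pi_j$ be the sum of $a_e$ over the spine segments between $A$ and branch $j$. Then $\pi_j\le\Lambda J\le\ell$. The load at $A'$ is zero. Define $c_j$ and the load $c_A$ at $A$ by
$$\ell_j+c_j=\frac{24\ell+\pi_j+2s_j}{Q_j},\tag{8}$$
$$\bar c:=c_A+2(J-2)+\sum_j(\ell_j+c_j)=10\ell-\frac\ell8-\sum_j\frac{s_j}{Q_j}.\tag{9}$$
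Each $c_j$ is positive, since $Q_j\le\ell$. By (7), $\sum(\ell_j+c_j)\le27\ell/4$ and $\sum s_j/Q_j\le\ell/4$. Together with $J\le\ell$, this gives $c_A>0$.

*The spine is wide in every optimum.* Widening a spine segment $e$ adds one unit of capacitance. This costs at most $20\ell$ through the drivers, $4\ell$ through the stem, and $2\ell$ through the earlier spine segments. The product $R_eC_e$ is unchanged.

Widening also removes one unit of resistance, which saves $a_e$ times the capacitance beyond $e$. At least two branches lie beyond $e$, so the saving is at least $48\ell$ by (8). Widening is therefore a strict improvement.

*The delay.* Let $x_0$ and $x_j$ count the wide unisegments of the stem and of branch $j$. Sorting preserves these counts and does not increase the delay, so we may assume the form (2).

For a segment of length $\ell'$ with $x$ wide unisegments, (4) gives $I=\ell'^2-\ell'x+x^2$, while $\mathcal R\mathcal C=2\ell'^2+\ell'x-x^2$. With the spine wide, (5) shows that the delay is, up to a constant,
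$$20\ell\Big(x_0+\sum_jx_j\Big)+\tfrac14(x_0^2-\ell x_0)+2(2\ell-x_0)\Big(\bar c+\sum_jx_j\Big)+\sum_j\Big[\pi_jx_j+Q_j\big(x_j^2-(\ell_j+c_j)x_j\big)\Big].$$
Comparing coefficients by (7)–(9), this equals a constant plus
$$\sum_j\frac{(Q_jx_j-x_0-s_j)^2}{Q_j}.\tag{10}$$

For $x_0\in[0,\ell]$, an integer nearest to $(x_0+s_j)/Q_j$ lies in $[0,\ell_j]$. Minimizing (10) over the branches therefore leaves a constant plus $\sum_{\text{clauses}}V(x_0)$.

The latter sum is zero at the integer midpoint of a cell whose index satisfies the formula. It is at least 4 on every other cell. Since $\ell\ge MX$, every assignment has a cell in $[0,\ell]$. Hence, for any optimal solution, the formula is satisfiable exactly when $\lfloor x_0/M\rfloor$ encodes a satisfying assignment.

*Consequences.* For fixed $k$, the construction takes polynomial time and has
$$m,\Lambda=\nu^{O(k)},\qquad L=O(\nu),\qquad n\le2^{\nu+o(\nu)}.$$
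Taking $k=3$ proves (a). An algorithm as in (b) would solve $k$-SAT in time $2^{(1-\varepsilon)\nu+o(\nu)}$ for every fixed $k$, contrary to SETH.

For (c), put $\Delta=1/(\Lambda n)$ and add the random offset of Section 2.3 to both drivers. The unnormalized $K$ grows by less than $1/n$. The wire capacitances of any two solutions differ by at most $n$, so their delay difference changes by at most 1. This is less than the gap of 4 and less than the gain from widening a spine segment. Every optimum of the perturbed net therefore still decides the formula.

Here $\omega=2$ and $\phi=2\Lambda n^2\le2^{2\nu+o(\nu)}$. An algorithm as in (c) would decide $k$-SAT in expected time $2^{(1-2\varepsilon)\nu+o(\nu)}$ for every fixed $k$. Stopping it after three times this bound gives a bounded-error algorithm, contrary to randomized SETH. ∎
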